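# Relaxed Cycle and Cut Canceling in Õ(m√n) Simplex Pivots on a Randomly Split Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best known network simplex algorithms for minimum cost flow have bounds of about \(mn\) pivots on a network with \(n\) nodes and \(m\) arcs. We show that this barrier can be passed by first splitting each arc at random into logarithmically many parallel pieces. For integral costs and capacities bounded by \(C\) and \(U\), the classical parametric pivot rule then needs only \(O(m\sqrt{n\log m}\,\log(mCU))\) pivots in expectation. A further \(O(m)\) rounding steps give an exact optimum. A dual algorithm, which splits the bound multipliers and pivots on cuts, obeys the same bound. On simple networks we implement the primal algorithm in \(\tilde O(mn^{5/6})\) expected time.

The pivot bound does not depend on network structure. For any linear program with integral data, \(d\) equations, \(m\ge d\) bounded variables and subdeterminants at most \(\Delta\), it is \(O(m\sqrt{d\log m}\,\log(mCU\Delta))\). The proof determines the exact distribution of the current solution and basis. All pivots take place in the split problem, and we assume exact real arithmetic and continuous random variables.

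**Key words:** minimum cost flow, cycle canceling, cut canceling, relaxed optimality, simplex method, random spanning tree

## 1 Introduction

A canceling algorithm for Minimum Cost Flow (MCF) improves a flow around one cycle at a time, or improves node potentials across one cut at a time. Shigeno, Iwata, and McCormick (2000) survey these algorithms and add two more, which scale a relaxation parameter \(\varepsilon\) or \(\delta\). The fastest algorithms in their survey, including network simplex, all allow about \(mn\) cancellations per scaling phase.

This paper lowers that count to about \(m\sqrt n\) for primal and dual simplex pivots. The new ingredient is the form of the relaxation. We replace each corner of an arc's kilter diagram by a random staircase, the lower boundary of a planar Poisson process. Shrinking the staircases along the cost axis produces cycle cancellations, and shrinking them along the flow axis produces cut cancellations. The two processes have the same one-time distributions, which we compute exactly.

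Throughout, \(\tilde O\) hides powers of \(\log(mCU)\), and \(m\ge n\). Running times count exact operations on real numbers, including square roots, logarithms, exponentials and drawing a uniform random number.

### 1.1 In What Sense Are These Simplex Algorithms?

To *split* an arc is to replace it by parallel arcs of the same cost whose capacities add up to the original capacity. This changes neither the feasible flows nor their costs. A bounded variable of a linear program is split in the same way.

Our splitting uses only the bounds of each arc and the magnitude of the data. On the split problem we run the bounded-variable simplex method with the rule of Gass and Saaty (1955), also called the shadow vertex rule. After an initial phase, every pivot strictly decreases the cost. We count bound flips as pivots.

A vertex of the split problem is usually not a vertex of the original one. Thus we do not obtain a pivot rule or a diameter bound for the unsplit polytope. Our bounds are weakly polynomial.

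### 1.2 Earlier Canceling and Simplex Algorithms

Orlin (1997) gave a primal network simplex algorithm with \(O(mn\log(nC))\) pivots, and Tarjan (1997) implemented each pivot in logarithmic amortized time. The dual network simplex algorithms of Orlin, Plotkin, and Tardos (1993) and Armstrong and Jin (1997) have bounds of order at least \(mn\) on capacitated networks. Cancel and Tighten (Goldberg and Tarjan (1989)) and the algorithms of Shigeno, Iwata, and McCormick allow \(O(mn)\) cancellations per phase. The most helpful and ratio rules in their survey need fewer cancellations, but solve a global subproblem to find each one. Borgwardt, De Loera, and Finhold (2018) construct edge paths of linear length in flow polytopes, but these use the target vertex and need not be monotone.

For general linear programs, Spielman and Teng (2004) bound the shadow vertex method by a polynomial in the inverse size of a perturbation of the input. Dadush and Hähnle (2016) give a bound polynomial in \(\Delta\). Our bound is logarithmic in \(\Delta\), and the constraints are not perturbed. The closest result is the randomized weakly polynomial algorithm of Kelner and Spielman (2006), which also pivots in an auxiliary polytope. It solves a boundedness problem by repeated perturbation and rescaling, whereas we follow two shadow paths in one fixed extension of the feasible region. Kaibel and Kukharenko (2024) construct extensions of small diameter, but do not bound a pivot rule on them.

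Other methods solve MCF faster than ours. The best times are \(m^{1+o(1)}\) (Chen et al. (2022), van den Brand et al. (2023)) and \(\tilde O(m)\) (Wice (2026)). Haeupler, Jiang, and Saranurak (2026) give a combinatorial algorithm that is almost linear on dense networks. Our claims concern the simplex method, for which we know of no earlier bound below \(mn\) on general networks.

### 1.3 Overview of the Results

Table 1 compares the bounds. There \(L=\log(mCU)\), and SP is the time for a shortest path computation with nonnegative lengths.

| Algorithm | Cancellations | Total time |
|---|---|---|
| Scaling primal network simplex, or relaxed cycle canceling | \(O(mn\log(nC))\) | \(O(mn\log n\log(nC))\) |
| Scaling dual network simplex, or relaxed cut canceling | \(O(mn\log U)\) | \(O(m\,\mathrm{SP}\log U)\) |
| Primal simplex, split arcs (Theorems 4.3 and 4.5) | \(O(m\sqrt{n\log m}\,L)\) | \(\tilde O(mn^{5/6})\) |
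| Dual simplex, split multipliers (Theorem 5.2) | \(O(m\sqrt{n\log m}\,L)\) | no improvement claimed |

*Table 1: The last two rows are new and hold in expectation. The new time bound is for networks without parallel input arcs or loops.*

Several tools are borrowed. Counting shadow vertices by an integral goes back to Borgwardt (1987), and our count is a Rice formula. Weighted central paths are standard in interior point theory (Megiddo (1989)). Lemma 3.3 is a coordinatewise form of a volume sampling bound of Dereziński and Warmuth (2017). Section 4.3 adapts the use of sketches and expanders to detect large changes, as in van den Brand et al. (2020). What we believe to be new is the staircase relaxation, its exact distribution (Theorem 3.1), and the resulting bounds.

Section 2 defines the relaxation and Section 3 computes its distribution. Sections 4 and 5 treat the primal and dual algorithms. Section 6 lists open questions.

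## 2 Canceling with Staircase Kilter Diagrams

### 2.1 Bases

We work with the linear program
\[
\text{(P)}\qquad \min\{c^Tx : Ax=b,\ l\le x\le u\},
\]
where \(A\) is \(d\times m\) and \(l<u\) are finite. For now assume that \(A\) has rank \(d\ge1\) and that some feasible point lies strictly between the bounds. Section 4.2 removes these assumptions. For MCF, \(A\) is an incidence matrix with one row deleted.

Each variable \(e\) has two *sides* \(e^-\) and \(e^+\), with slacks \(z_{e^-}=x_e-l_e\) and \(z_{e^+}=u_e-x_e\). The dual program has a multiplier \(s_j\ge0\) for each side \(j\):
\[
\text{(D)}\qquad \max\ b^T\pi+\sum_e(l_es_{e^-}-u_es_{e^+})\quad\text{s.t.}\quad s_{e^-}-s_{e^+}=c_e-(A^T\pi)_e .
\]
The duality gap is \(z^Ts\). Ignoring signs, \(z\) and \(s\) range over affine spaces
\[
\mathcal P=z^0+K,\qquad \mathcal D=s^0+K^\perp,
\]
where \(K=\{(\xi,-\xi):A\xi=0\}\). We can take \(z^0>0\) and \(s^0>0\).

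A *basis* consists of a column basis \(T\) of \(A\) and one chosen side of each \(e\notin T\). Let \(N\) be the set of chosen sides and \(B\) the set of all other sides. Then \(z_N\) is a coordinate system on \(\mathcal P\), and \(s_B\) is one on \(\mathcal D\). The basic solutions \(\hat z\in\mathcal P\) and \(\hat s\in\mathcal D\) are defined by \(\hat z_N=0\) and \(\hat s_B=0\). If \(j\in N\) is a side of \(f\), then \(\hat s_j=\pm\bar c_f\), where \(\bar c\) is the vector of reduced costs for \(T\).

### 2.2 Relaxed Optimality

For each side \(j\), take an independent Poisson process of unit intensity in the open positive quadrant. Let \(h_j(a)\) be the least height of a point with abscissa at most \(a\). Thus \(h_j(a)\) is exponential with rate \(a\). Almost surely \(h_j\) is a step function decreasing from \(\infty\) to \(0\), with finitely many jumps on each compact subinterval of \((0,\infty)\).

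The *staircase* \(\Gamma_j\) is the graph of \(h_j\) with its jumps filled in. It consists of horizontal *treads* and vertical *risers*, which meet at *corners*. Exchanging the axes preserves its distribution.

For \(\delta,\varepsilon>0\), a *state* is a pair \((z,s)\in\mathcal P\times\mathcal D\) such that
\[
(z_j/\delta,\ s_j/\varepsilon)\in\Gamma_j\quad\text{for all sides } j. \tag{1}
\]
This relaxes the complementary slackness condition \(z_js_j=0\). The next lemma describes how states change with the parameters.

**Lemma 2.1**

(a) *For fixed \(\delta\) and \(\varepsilon\) there is almost surely exactly one state. No side is at a corner, and the sides on risers form the set \(N\) of a basis.*

(b) *Fix \(\delta\). Almost surely, for every \(\varepsilon\) either the conclusion of (a) holds, or \(s\) is unique and \(z\) ranges over a segment. At each end of such a segment the sides on risers define a basis, and exactly one of them is at a corner. As \(\varepsilon\) decreases through this value, \(z\) crosses the segment and the primal objective strictly decreases.*

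(c) *The same holds with \((z,\delta,\text{risers})\) and \((s,\varepsilon,\text{treads})\) exchanged. The dual objective strictly increases at each crossing.*

**Proof:** Put \(F_j(a)=-\int_1^a h_j\). Condition (1) is the optimality condition for minimizing the convex function
\[
(s^0)^Tz/(\delta\varepsilon)+\textstyle\sum_jF_j(z_j/\delta)
\]
over nonnegative \(z\in\mathcal P\). The minimizers form a nonempty compact set, since \(s^0>0\) and \(h_j(a)\to0\) as \(a\to\infty\). They are positive, since \(z^0>0\) and \(h_j(a)\to\infty\) as \(a\to0\). The function is piecewise linear near them, so they form a polytope.

There are countably many risers, and abscissae of risers from distinct staircases have a joint density. So for any fixed affine space the following holds almost surely at all of its points: the coordinates that equal riser abscissae are linearly independent on that space. The same is true of tread heights. We apply this to \(\mathcal P/\delta\), to \(\mathcal D/\varepsilon\) in (a), and to the linear span of \(\mathcal D\) in (b).

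At a vertex of the polytope of minimizers, the sides on risers determine \(z\). By independence they form the set \(N\) of a basis. The sides in \(B\) are interior to treads, which determines \(s\).

In (a), no further coordinate of \(s/\varepsilon\) is a tread height. Hence each side in \(N\) is interior to its riser, and \(z\) is unique.

In (b), at most one \(j\in N\) is at a corner. If there is one, independence of \(B\cup\{j\}\) gives \(\hat s_j\ne0\). The minimizers are then obtained by moving \(z_j\) along the adjacent tread, with the rest of \(z_N\) fixed, until some side meets a corner. The cost changes at rate \(\hat s_j\) along this segment. So its cheaper end is optimal for slightly smaller \(\varepsilon\), and its other end for slightly larger \(\varepsilon\).

The argument is symmetric in \(\mathcal P\) and \(\mathcal D\), which gives (c). ∎

We call the crossings in (b) *primal pivots* and those in (c) *dual pivots*. To justify the name, take \(\delta=1\) and split \([l_e,u_e]\) at the risers of both its staircases. Give the piece containing \(x_e\) the auxiliary cost
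\[
g=-h_{e^-}(x_e-l_e)+h_{e^+}(u_e-x_e).
\]
These costs increase from piece to piece, so the pieces fill in order. With \(\lambda=1/\varepsilon\), a state is an optimum of the split program for the objective \(\lambda c+g\). A primal pivot is exactly a pivot of the Gass–Saaty rule for this objective. In a network, when \(\lambda\) increases, it cancels a negative fundamental cycle of the split network.

## 3 The Distribution of the State

For a state define
\[
\mu=\delta\varepsilon,\qquad w_j=z_js_j/\mu,\qquad r_j=s_j/z_j,\qquad r_e=r_{e^-}+r_{e^+}.
\]
We will often use
\[
s_j^2=\mu w_jr_j,\qquad z_j^2=\mu w_j/r_j. \tag{2}
\]
The key theorem says that the state is a weighted center with independent exponential weights. In a network, its basis is a random spanning tree with conductances \(1/r_e\).

**Theorem 3.1** *Fix \(\delta\) and \(\varepsilon\).*

(a) *The \(2m\) variables \(w_j\) are independent and exponential with mean one.*

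(b) *Given \((z,s)\), the probability of \(T\) is proportional to \((\det A_T)^2\prod_{e\in T}r_e^{-1}\). Given also \(T\), each \(e\notin T\) independently puts its side \(j\) in \(N\) with probability \(r_j/r_e\).*

(c) *Given \((z,s,N)\) and \(j\in N\), multiply by \(z_j/\delta\) the distances from \(s_j/\varepsilon\) to the lower and upper ends of its riser. The first product is uniform on \((0,w_j)\). The second is exponential with mean one.*

**Proof:** By rescaling \(\mathcal P\) and \(\mathcal D\), assume \(\delta=\varepsilon=1\). A riser has abscissa \(a\) and ends \(h'<h''\) when there is a Poisson point at \((a,h')\) and the lowest point to its left has height \(h''\). So risers have intensity
\[
a\,e^{-ah''}\,da\,dh'\,dh''\qquad(0<h'<h''). \tag{3}
\]
Integrating over \(h'<\sigma<h''\) shows that risers through a given height \(\sigma\) have intensity \(\sigma e^{-a\sigma}da\). By symmetry, treads over a given abscissa \(a\) have intensity \(ae^{-a\sigma}d\sigma\).

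Fix a basis. Choose a riser of \(\Gamma_j\) for each \(j\in N\) and a tread for each \(j\in B\). The abscissae of the risers determine \(z\in\mathcal P\), and the heights of the treads determine \(s\in\mathcal D\). The choice gives a state when each \((z_j,s_j)\) lies on its chosen segment.

The staircases are independent, so the intensity of choices is a product. Hold \(z_N\) and \(s_B\) fixed and integrate out the ends of the segments. The choices that give a state have intensity
\[
e^{-z^Ts}\prod_{j\in N}s_j\prod_{j\in B}z_j\;dz_N\,ds_B\qquad(z,s>0). \tag{4}
\]
By Lemma 2.1(a), exactly one choice over all bases gives a state. Hence (4) is the joint distribution of \((z,s,N)\). Leaving the ends of one riser unintegrated in (3) proves (c).

Let \([Q\ Q']\) be an orthogonal matrix of determinant one in which \(Q\) spans \(K\). Jacobi's identity for complementary minors gives \(|\det Q'_B|=|\det Q_N|\). Thus
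\[
dz_N\,ds_B=(\det Q_N)^2\,dz\,ds,
\]
where \(dz\,ds\) is Euclidean measure on \(\mathcal P\times\mathcal D\). The maximal minors of a matrix are proportional, up to sign, to the complementary minors of a basis of its kernel. So \((\det Q_N)^2\) is proportional to \((\det A_T)^2\). Given \((z,s)\), a basis therefore has probability proportional to \((\det A_T)^2\prod_{j\in N}r_j\). This is (b).

By Laplace expansion and Jacobi's identity, the Jacobian of the map \((z,s)\mapsto w\) is
\[
\det[\operatorname{diag}(s)Q\ \ \operatorname{diag}(z)Q']=\sum_N(\det Q_N)^2\prod_{j\in N}s_j\prod_{j\in B}z_j .
\]
The map is injective on positive pairs. Indeed, if \((z,s)\) and \((z',s')\) have the same image, then the terms \((z_j-z'_j)(s_j-s'_j)\) are nonpositive and sum to zero, which forces the pairs to be equal.

Summing (4) over all bases now shows that \(w\) has density \(\exp(-\sum_jw_j)\) on the image of the map. The total mass is one, so the image is the whole orthant up to a null set. This proves (a). ∎

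The same calculation gives an exact formula for the expected number of pivots.

**Lemma 3.2** *The expected numbers of primal pivots per unit of \(\ln\varepsilon\), and of dual pivots per unit of \(\ln\delta\), are*
\[
\rho_P=\tfrac12\,\mathbf E\sum_{j\in N}(1+w_j)\frac{|\hat s_j|}{s_j},\qquad
\rho_D=\tfrac12\,\mathbf E\sum_{j\in B}(1+w_j)\frac{|\hat z_j|}{z_j}.
\]
*The term for \(j\) counts pivot ends whose corner is on side \(j\). Suppose these ends are weighted by a nonnegative function of the state and of the segments on the other sides. Then the count holds with that weight inserted in the expectation.*

**Proof:** By symmetry and rescaling it suffices to treat \(\rho_P\) with \(\delta=1\). Put \(\lambda=1/\varepsilon\) and \(\sigma=\lambda s\). Fix a basis, a side \(j\in N\), and a choice of risers and treads as above. Then \(\sigma_j\) is an affine function of \(\lambda\) with slope \(\hat s_j\).

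A corner occurs when \(\sigma_j\) equals \(h'\) or \(h''\). Change variables from that end to \(\lambda\), which gives the factor \(|\hat s_j|\,d\lambda\). Integrating (3) over the other end gives \(e^{-w_j}\) in the first case and \(w_je^{-w_j}\) in the second. Together these replace the factor \(\sigma_je^{-w_j}\) in (4), and all other factors are unchanged. So the intensity of corners on side \(j\) is the distribution of the state multiplied by
\[
(1+w_j)\frac{|\hat s_j|}{\sigma_j}\,d\lambda=(1+w_j)\frac{|\hat s_j|}{s_j}\,\frac{d\lambda}{\lambda}.
\]
By Lemma 2.1(b), each pivot has two ends with one corner each. ∎

A reduced cost in a network may be a sum of \(n\) terms. The next lemma is the reason why such sums cost us only a factor \(\sqrt n\) on average.

**Lemma 3.3** *Let \(A\) have full row rank \(d\), and let \(\kappa>0\). Draw \(T\) with probability proportional to \((\det A_T)^2\prod_{e\in T}\kappa_e\). For a fixed vector \(v\), let \(\bar v\) be the vector of the form \(v-A^T\pi\) that vanishes on \(T\). There are numbers \(p_f\in[0,1]\) with \(\sum_fp_f\le d+1\) such that*
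\[
\mathbf E[\kappa_f\bar v_f^2]\le p_f\,\min_\pi\sum_e\kappa_e(v-A^T\pi)_e^2\quad\text{for all } f .
\]

**Proof:** Let \(A'\) be \(A\) with the extra row \(v^T\). Put \(Z=\det(A\operatorname{diag}(\kappa)A^T)\), and define \(Z'\) from \(A'\) in the same way. The minimum in the statement equals \(Z'/Z\). If \(Z'=0\), then \(\bar v=0\) and we are done.

For \(f\notin T\) we have \(\det A'_{T+f}=\pm\bar v_f\det A_T\). By the Cauchy–Binet formula,
\[
\mathbf E[\kappa_f\bar v_f^2]\le\frac1Z\sum_{|I|=d+1,\ f\in I}(\det A'_I)^2\prod_{e\in I}\kappa_e=p_f\frac{Z'}{Z}.
\]
Here \(p_f\) is the probability that \(f\) belongs to a basis of \(A'\) drawn by the same rule. ∎

Put
\[
S=\sum_jw_j,\qquad \omega_j=\frac{1+w_j}{\sqrt{w_j}},\qquad \Omega=\Big(\sum_j\omega_j^2\Big)^{1/2}.
\]

**Lemma 3.4** *For \(m\ge2\), \(\mathbf E[\Omega\sqrt S]=O(m\sqrt{\log m})\).*

**Proof:** We have
\[
\Omega\le\Big(\sum_{w_j\ge1/m}\omega_j^2\Big)^{1/2}+\sum_{w_j<1/m}\omega_j .
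\]
The first term has mean square \(O(m\log m)\), and \(\mathbf ES=2m\). By Cauchy–Schwarz it contributes \(O(m\sqrt{\log m})\).

If \(w_j<1/m\), then \(S\le1+\sum_{i\ne j}w_i\), and this bound is independent of \(w_j\). Also \(\mathbf E[\omega_j;\,w_j<1/m]=O(m^{-1/2})\). So each side contributes \(O(1)\) through the second term. ∎

## 4 The Primal Cycle Canceling Algorithm

### 4.1 Counting Primal Pivots

**Lemma 4.1** *For all \(\delta\) and \(\varepsilon\), \(\rho_P=O(m\sqrt{d\log m})\). Also \(\rho_P=O(m^2\|c\|_\infty\|u-l\|_\infty/\mu)\).*

**Proof:** Condition on \((z,s)\). By Theorem 3.1(b), Lemma 3.3 applies with \(\kappa_e=1/r_e\) and \(v=c\). The potentials of the state bound the minimum in that lemma by
\[
\sum_e\frac{(s_{e^-}-s_{e^+})^2}{r_e}\le\sum_j\frac{s_j^2}{r_j}=\mu S.
\]
Therefore
\[
\mathbf E\Big[\frac{\bar c_f^2}{\mu r_f}\Bigm|z,s\Big]\le p_fS. \tag{5}
\]
A side \(j\) of \(f\notin T\) lies in \(N\) with probability \(r_j/r_f\). By (2),
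\[
\frac{r_j}{r_f}(1+w_j)\frac{|\bar c_f|}{s_j}\le\omega_j\frac{|\bar c_f|}{\sqrt{\mu r_f}} .
\]
Sum over all sides, and use (5) and Cauchy–Schwarz. This gives
\[
\mathbf E\Big[\sum_{j\in N}(1+w_j)\frac{|\hat s_j|}{s_j}\Bigm|z,s\Big]\le\sqrt{2(d+1)}\;\Omega\sqrt S. \tag{6}
\]
Lemmas 3.2 and 3.4 now give the first bound.

For the second, take \(\pi=0\) in Lemma 3.3, and note that \(r_e\ge\mu(w_{e^-}+w_{e^+})/\|u-l\|_\infty^2\). The left side of (6) is then at most
\[
\frac{\|c\|_\infty\|u-l\|_\infty}{\mu}\sum_j\sum_e\omega_j(w_{e^-}+w_{e^+})^{-1/2}.
\]
Each \(e\) has a side \(i\ne j\), and \(\mathbf E[\omega_jw_i^{-1/2}]=O(1)\). ∎

### 4.2 Generic Staircase Canceling

Now let (P) have integral data and \(1\le d\le m\), with no assumption on rank or feasibility. Let \(C\ge1\) bound the entries of \(|c|\), let \(U\ge1\) bound those of \(|b|,|l|,|u|\), and let \(\Delta\ge1\) be a known bound on the absolute subdeterminants of \(A\). Put \(L=\log(2mCU\Delta)\). For networks \(\Delta=1\).

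Let \(R=1+\|b-Al\|_\infty\). For each row \(i\), add an artificial variable with column \(+\mathbf e_i\) and range \([0,2R]\), and one with column \(-\mathbf e_i\) and range \([0,R]\). Give both the cost \(1+dC\Delta\). If (P) is feasible, Cramer's rule gives optimal potentials with \(|\pi_i|\le dC\Delta\). The artificial variables then vanish in every optimum.

From now on we work with the enlarged problem. This at most triples \(m\) and preserves \(\Delta\). The quantities \(C'=\|c\|_\infty\) and \(U'=\|u-l\|_\infty\) are \(2^{O(L)}\).

Put the original variables at their lower bounds and the variables with columns \(-\mathbf e_i\) at their upper bounds. Take the columns \(+\mathbf e_i\) as \(T\). This gives a basis \((B_0,N_0)\) whose slacks \(z^*\) satisfy \(z^*_j\ge1\) on \(B_0\). Let \(c^0\) be \(0\) on \(T\), \(+1\) on the variables at lower bounds, and \(-1\) on those at upper bounds.

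We take \(\delta=1\), and write \(\lambda=1/\varepsilon\) and \(\sigma=\lambda s\). The value \(\lambda=0\) corresponds to the zero cost vector. Set
\[
\eta=\frac1{200m},\quad \theta=\frac{\eta}{m\Delta},\quad H=\frac{100m}{\theta},\quad \lambda_0=2m\Delta H,\quad \lambda_1=20m\Delta^2,
\]
\[
G=\big((\lambda_0+\lambda_1)mC'U'+2mU'H\big)/\theta .
\]

> **Primal Staircase Canceling Algorithm:**
>
> 1. Draw the staircases. Find the state for cost \(c^0\) at \(\lambda=\lambda_0\) as in Lemma 4.2. Restart if the conditions in its proof fail.
> 2. Decrease \(\lambda\) to \(0\), pivoting as needed.
> 3. Replace \(c^0\) by \(c\). Increase \(\lambda\) to \(\lambda_1\), pivoting as needed.
> 4. If the duality gap is at least \(\Delta^{-2}\), restart.
> 5. Forget the splitting. For each nonbasic variable not at a bound, move along its fundamental circuit without increasing the cost until some variable reaches a bound. If that variable is basic, exchange the two.

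The next lemma supplies the starting state and shows that the split program is small.

**Lemma 4.2** *With probability at least \(0.9\) the following hold.*

(a) *The state in Step 1 has basis \((B_0,N_0)\) and can be written down directly.*

(b) *Throughout Steps 2 and 3, every side has \(\sigma_j\le G\) and \(z_j\ge1/(200mG)\).*

*Moreover, the expected number of risers of \(\Gamma_j\) with abscissa at most \(U'\) and lower end at most \(G\) is \(O(L)\). When (b) holds, only these risers are needed in the splitting.*

**Proof:** Consider three conditions:

- \(h_j(\theta)\le H\) for all \(j\).
- No riser of \(\Gamma_j\) has abscissa within \(\eta\) of \(z_j^*\), for \(j\in B_0\).
- No process has a point in \([0,1/(200mG)]\times[0,G]\).

By (3), riser abscissae have intensity \(da/a\). So the conditions fail with probabilities at most \(2me^{-100m}\), \(6m\eta\) and \(0.01\). Assume that all three hold.

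For \(j\in B_0\) put \(\sigma_j=h_j(z_j^*)\le H\). The dual equations give \(\sigma_j\ge\lambda_0-d\Delta H>H\) for \(j\in N_0\). For these sides, the point of \(\Gamma_j\) at height \(\sigma_j\) has abscissa \(z_j\le\theta\). These values move each slack in \(B_0\) by at most \(m\Delta\theta=\eta\), so it stays on its tread. This proves (a).

Raising the slacks in \(N_0\) from \(0\) to \(2\theta\) gives a feasible \(x^0\) with all slacks \(z^0_j\ge2\theta\). For either cost vector, every state satisfies \((z^0-z)^T\sigma\le\lambda mC'U'\). A side with \(z_j>\theta\) has \(\sigma_j\le H\), and contributes at least \(-U'H\) to the left side. Any other side contributes at least \(\theta\sigma_j\). Hence \(\sigma_j\le G\), and the third condition then bounds \(z_j\) from below. This proves (b).

Finally, lower ends of risers have intensity \(e^{-ah}\). Its integral over \([0,U']\times[0,G]\) is at most \(1+\ln(U'G)\). ∎

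The risers can be generated from right to left in constant time each. Start with abscissa \(a=U'\) and height \(0\). Repeatedly add an exponential variable of rate \(a\) to the height, and then replace \(a\) by a uniform point of \((0,a)\).

**Theorem 4.3** *For a bounded-variable linear program with integral data as above, Primal Staircase Canceling finds an optimal solution or proves infeasibility. It splits each variable into an expected \(O(L)\) pieces. It makes an expected \(O(m\sqrt{d\log m}\,L)\) pivots in the split program, followed by \(O(m)\) rounding steps. Every pivot in Step 3 strictly decreases the cost of the enlarged problem. For MCF the pivot bound is \(O(m\sqrt{n\log m}\,\log(mCU))\).*

**Proof:** Put \(\lambda_{\min}=1/(m^2C'U')\). By the second bound of Lemma 4.1, an expected \(O(1)\) pivots have \(\lambda\le\lambda_{\min}\). The remaining values of \(\ln\lambda\) form two intervals of length \(O(L)\), where the first bound applies. This bounds the pivots in one attempt. Monotonicity is Lemma 2.1(b).

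By Theorem 3.1(a), the gap at \(\lambda_1\) has mean \(2m/\lambda_1=0.1\,\Delta^{-2}\). So an attempt reaches Step 5 with probability at least \(0.8\). Attempts are independent, and restarts multiply the expectation by at most \(1.25\).

Each move in Step 5 reduces the number of nonbasic variables that are not at a bound. The step therefore ends at a vertex whose cost is less than \(\Delta^{-2}\) above the optimum. Vertex costs are fractions with denominators at most \(\Delta\), so this vertex is optimal. The original problem is feasible exactly when its artificial variables vanish. ∎

### 4.3 Efficient Implementation on Networks

Dynamic trees perform the ratio test, the flow update and the potential update in \(O(\log n)\) amortized time (Sleator and Tarjan (1983), Tarjan (1997)). The difficulty is to find the entering arc. We will examine an arc only when it may have moved appreciably toward a corner.

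Put \(t=\ln\lambda\). Let \(q\) be the node potentials with \((A^Tq)_e=\sigma_{e^-}-\sigma_{e^+}\) on the tree \(T\). They are constant between pivots, and a pivot shifts them by a constant on one subtree. Every arc satisfies
\[
\sigma_{f^-}-\sigma_{f^+}=\lambda\bar c_f+(A^Tq)_f. \tag{7}
\]
For \(f\notin T\), let \(j\) be its side in \(N\) and \(j'\) its other side. The *weight* of \(f\) is \(z_j\). Its *margin* \(\gamma_f\) is \(z_j\) times the distance from \(\sigma_j\) to the nearer end of its riser. Until \(f\) enters, \(z_j\) and \(\sigma_{j'}\) are constant and \(\sigma_j\) is continuous in \(t\). By (7), both \(z_j\sigma_j\) and \(\gamma_f\) change at rate at most
\[
V_f=1+z_j(\sigma_j+\sigma_{j'})+z_j|(A^Tq)_f|. \tag{8}
\]
To *inspect* \(f\) is to compute these quantities exactly, which takes \(O(\log n)\) time. For a set \(F\) of nontree arcs put
\[
M(F)=\Big(|F|\sum_{f\in F}V_f^2\Big)^{1/2}\ \ge\ \sum_{f\in F}V_f .
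\]

**Lemma 4.4**

(a) *Fix \(t\) and \(y\ge m^{-O(1)}\). If \(F=\{f\notin T:\gamma_f\le y\}\), then \(\mathbf EM(F)=\tilde O(ym\sqrt n)\). If \(F\) is the set of all nontree arcs, then \(\mathbf EM(F)=\tilde O(m\sqrt n)\).*

(b) *Count the pairs consisting of a pivot and a nontree arc, neither entering nor leaving, whose margin is at most \(6m^{-11}\) at that pivot. The expected count is \(O(1)\) per unit of \(t\).*

**Proof:** By Theorem 3.1(c), given \((z,s,N)\) the event \(\gamma_f\le y\) has probability at most
\[
\xi_j=\min\{1,\ y(1+1/w_j)\}.
\]
Since \(\mathbf E\xi_j=\tilde O(y)\), we get \(\mathbf E|F|=\tilde O(ym)\).

By (7), \(V_f\le1+2w_j+2z_j\sigma_{j'}+z_j\lambda|\bar c_f|\). By (2) with \(\mu=1/\lambda\),
\[
\frac{r_j}{r_f}(z_j\sigma_{j'})^2\le w_jw_{j'},\qquad \frac{r_j}{r_f}(z_j\lambda\bar c_f)^2=w_j\frac{\bar c_f^2}{\mu r_f}.
\]
Together with (5) these give
\[
\mathbf E[V_f^2;\ j\in N\mid z,s]=O\big(1+w_j(w_j+w_{j'}+p_fS)\big).
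\]
Multiply by \(\xi_j\), use \(\xi_jw_j\le y(1+w_j)\), and sum over all sides. We obtain
\[
\mathbf E\sum_{f\in F}V_f^2=O\Big(\mathbf E\Big[\sum_j\xi_j+y\,(1+\max_jw_j)\,nS\Big]\Big)=\tilde O(ymn).
\]
Cauchy–Schwarz gives the first claim of (a). The second follows in the same way with \(\xi_j=1\).

For (b), take \(y=6m^{-11}\). By the weighted form of Lemma 3.2 and by (6), the expected count is at most
\[
\sqrt{2(d+1)}\ \mathbf E\Big[\Omega\sqrt S\,\sum_j\xi_j\Big].
\]
Since \(\Omega\sqrt S\le\sum_{i,j}\omega_i\sqrt{w_j}\), its \(L^{3/2}\) norm is \(O(m^2)\). Since \(\mathbf E\xi_j^3=O(y)\), the \(L^3\) norm of \(\sum_j\xi_j\) is \(O(my^{1/3})\). Hölder's inequality gives \(O(m^{7/2-11/3})=O(1)\). ∎

We use two known tools. The failure probability of each can be made smaller than any fixed inverse polynomial in \(mL\).

**Heavy hitters** (Alon, Matias, and Szegedy (1999), Larsen et al. (2016)). For each \(k\) there is a random matrix \(\Phi\) with \(\tilde O(k)\) rows, whose columns can be computed in \(\tilde O(k)\) time. For any fixed vector \(v\), with high probability we can compute the following from \(\Phi v\) in \(\tilde O(k)\) time:

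- a number \(\nu\in[\|v\|_2,2\|v\|_2]\);
- a list of \(\tilde O(k)\) indices that includes every \(i\) with \(|v_i|>\|v\|_2/\sqrt k\).

**Dynamic expander decomposition** (Bernstein et al. (2022)). Let a simple undirected graph on \(n\) nodes undergo edge insertions and deletions. We can explicitly maintain a partition of its edges into parts of conductance \(1/\tilde O(1)\), whose node counts sum to \(\tilde O(n)\). The amortized time per update is \(\tilde O(1)\), and so is the number of edges moved between parts.

**Theorem 4.5** *On a network with integral data and no parallel arcs or loops, Primal Staircase Canceling can be implemented in \(\tilde O(mn^{5/6})\) expected time, in the model of Section 1.*

**Proof:** For \(\lambda\le\lambda_{\min}\) we scan all arcs at each of the expected \(O(1)\) pivots. It remains to treat two intervals of \(t\), each of length \(O(L)\). The direction of \(t\) will not matter. We first assume that neither tool fails. Let \(k=\lceil n^{1/3}\rceil\).

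*Levels.* Put \(y_i=8^{-i}\), and let \(i^*\) be the first index with \(y_{i^*}\le m^{-11}\). We keep sets \(F_0\supseteq\dots\supseteq F_{i^*}\), where \(F_0\) holds all nontree arcs.

Level \(i<i^*\) inspects each arc of \(F_i\) on arrival, and then so often that its margin changes by at most \(y_{i+1}\) between inspections. When an inspection finds \(\gamma_f\le2y_{i+1}\), the arc is put in \(F_{i+1}\). When it finds \(\gamma_f\ge5y_{i+1}\), the arc is removed from \(F_{i+1}\). At a pivot, the entering arc is removed from all levels and the leaving arc is added to all levels. By induction, for \(i\ge1\),
\[
\{f\notin T:\gamma_f\le y_i\}\ \subseteq\ F_i\ \subseteq\ \{f\notin T:\gamma_f\le6y_i\}. \tag{9}
\]
Since \(6y_{i+1}<y_i\), the sets stay nested.

An arc that is inserted in \(F_i\) and later removed by an inspection has changed its margin by at least \(3y_i\) in between. So if \(P\) is the number of pivots, the number of updates to \(F_i\) is
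\[
O\Big(m+P+y_i^{-1}\!\int M(F_i)\,dt\Big).
\]
By (9) and Lemma 4.4(a), its expectation is \(\tilde O(m\sqrt n)\).

For each arc in \(F_{i^*}\) we compute the exact time at which it would reach a corner. We do this when it arrives and after every pivot. By (9) this finds every pivot. By Lemma 4.4(b) it takes expected time \(\tilde O(m\sqrt n)\).

*A sketch for level \(i\).* Divide \(F_i\) into classes in which the weights lie in a range \([W,2W)\), with \(W\) a power of two. Subdivide each class by whether the tail or the head has the smaller index, so that it forms a simple undirected graph. By Lemma 4.2(b) there are \(O(L)\) classes. Maintain an expander decomposition of each.

Give the arcs independent random priorities. For a part \(X\), let its *center* \(o\) be the tail of its arc of least priority. For each node \(a\) of \(X\), let \(d_{X,a}\) be its degree in \(X\), and put
\[
\psi_{X,a}=W(q_a-q_o),\qquad v_{X,a}=\sqrt{d_{X,a}}\;\psi_{X,a}.
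\]
There are \(\tilde O(n)\) pairs \((X,a)\).

Each level uses its own random choices, and \(F_i\) depends only on the staircases and on earlier levels. Hence the parts at level \(i\) are independent of its priorities. Let \(\bar q\) be the degree-weighted mean of \(q\) on \(X\). Node \(a\) is the center with probability at most \(d_{X,a}/|X|\), where \(|X|\) counts arcs. Averaging over the priorities and applying Cheeger's inequality gives
\[
\mathbf E\sum_ad_{X,a}(q_a-q_o)^2\le3\sum_ad_{X,a}(q_a-\bar q)^2\le\tilde O(1)\sum_{f\in X}(A^Tq)_f^2 .
\]
Thus, with the same averaging,
\[
\mathbf E\|v\|_2^2\le\tilde O(1)\sum_{f\in F_i}V_f^2. \tag{10}
\]

We maintain \(\Phi v\), which has the form \(\sum_aq_aY_a\) for vectors \(Y_a\) of dimension \(\tilde O(k)\). An Euler tour tree for \(T\) stores subtree sums of the \(Y_a\), so a pivot updates \(\Phi v\) in \(\tilde O(k)\) time. Changing one pair changes two vectors \(Y_a\), at the same cost.

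Inserting or deleting an arc of \(X\) changes the center with probability \(O(1/|X|)\), in which case \(O(|X|)\) pairs change. So each update of \(F_i\) takes \(\tilde O(k)\) expected amortized time. After every change we recompute \(\nu\) and the list. The vectors \(v\) are independent of this level's \(\Phi\), so the heavy hitter guarantee applies. The total expected time for the sketch is \(\tilde O(km\sqrt n)\).

*Scheduling inspections at level \(i\).* Give each pair \((X,a)\) a counter. It grows at rate \(|\psi_{X,a}|\) while the pair is listed, and at rate \(\nu/\sqrt{kd_{X,a}}\) otherwise. In both cases the rate is at least \(|\psi_{X,a}|\). When the counter reaches \(y_{i+1}/5\), inspect all arcs of \(X\) at \(a\) and reset it.

Give each arc a counter too, with rate \(1+z_j(\sigma_j+\sigma_{j'})\) as measured at its last inspection. Inspect the arc when this counter reaches \(y_{i+1}/5\), and also when its part or center changes. Every inspection resets the arc's counter.

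As long as \(z_j\sigma_j\) has changed by less than one, the rate of the arc's counter lies between the current value of \(z_j(\sigma_j+\sigma_{j'})\) and \(2V_f\). If \(f\in X\) joins \(a\) and \(b\), then
\[
z_j|(A^Tq)_f|\le2|\psi_{X,a}|+2|\psi_{X,b}|.
\]
So between inspections, \(z_j\sigma_j\) and \(\gamma_f\) change by at most \((1+2+2)y_{i+1}/5=y_{i+1}\), as required.

The deadlines of unlisted pairs are kept in one heap, measured on the common clock \(\int\nu\,dt\). The other deadlines are kept in a heap measured in \(t\). A change of the list touches only \(\tilde O(k)\) entries.

When a pair's counter expires, its degree is at most its least degree since the last reset plus the number of insertions since then. The insertions have already been paid for. By Cauchy–Schwarz, the sum over all pairs of degree times rate is at most
\[
\sum\sqrt{d_{X,a}}\,\Big(|v_{X,a}|+\frac{\nu}{\sqrt k}\Big)=\tilde O\big(\sqrt{n/k}\,\big)\sqrt{|F_i|}\,\|v\|_2 .
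\]
The rates of the arc counters sum to at most \(2M(F_i)\). By (10), (9) and Lemma 4.4(a), the expected number of inspections caused by counters is
\[
\tilde O\Big(y_i^{-1}\sqrt{n/k}\int\mathbf EM(F_i)\,dt\Big)=\tilde O\big(mn/\sqrt k\big).
\]

*Total time.* There are \(O(\log m)\) levels, so one attempt takes expected time
\[
\tilde O\big(km\sqrt n+mn/\sqrt k\big)=\tilde O(mn^{5/6}).
\]
This bounds the work up to the first failure of either tool. We abort an attempt that exceeds a large constant multiple of this bound. A failure within that time has small probability, so an attempt succeeds with constant probability. In Step 4 we check feasibility and the gap from scratch, so a failure cannot cause a wrong answer. Step 5 takes \(O(m\log n)\) time with dynamic trees. ∎

## 5 The Dual Cut Canceling Algorithm

We now fix \(\varepsilon\) and decrease \(\delta\). This is the Gass–Saaty rule applied to (D), with each multiplier \(s_j\) split at its scaled tread heights. A dual pivot moves one multiplier \(s_j\) with \(j\in B\) and keeps the rest of \(s_B\) fixed.

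In a network there are two cases. If \(j\) is a side of a tree arc, the potentials shift across that arc's fundamental cut. This is a cocircuit, so it has the minimal support property that Shigeno, Iwata, and McCormick point out is missing for general cuts. If \(j\) is a side of a nontree arc, only the two multipliers of that arc change. In both cases the objective of (D), which retains both multipliers of each arc, strictly increases.

### 5.1 Counting Dual Pivots

A cut can have \(m\) arcs, so one might expect a factor \(\sqrt m\) in place of \(\sqrt n\). The next proof avoids this because only \(d\) variables are in \(T\).

**Lemma 5.1** *For all \(\delta\) and \(\varepsilon\), \(\rho_D=O(m\sqrt{d\log m})\).*

**Proof:** Condition on \((z,s)\). By Theorem 3.1(b), we may draw a side \(j\) of every variable \(e\) with probability \(r_j/r_e\), independently of \(T\), and let \(N\) consist of the sides drawn for \(e\notin T\). Put \(a_e=z_{e^-}\) or \(a_e=-z_{e^+}\) according to the side drawn. By (2),
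\[
\mathbf E[r_ea_e^2]=\mu(w_{e^-}+w_{e^+}). \tag{11}
\]

Let \(\hat x\) be the basic solution with slacks \(\hat z\). Then \(x-\hat x\) lies in the kernel of \(A\) and agrees with \(a\) outside \(T\). Put \(\bar a=a-(x-\hat x)\), which vanishes outside \(T\). For each side \(j\) of \(e\),
\[
|\hat z_j|\le z_j+|a_e|+|\bar a_e| .
\]

Apply Lemma 3.3 to a matrix whose rows are a basis of the kernel of \(A\), with \(\kappa_e=r_e\) and \(v=a\). By the proportionality of complementary minors, the complement of \(T\) has the required distribution. Using only \(p_e\le1\), and then (11), we get \(\mathbf E[r_e\bar a_e^2]\le\mu S\).

Let \(\tau_e\) be the probability that \(e\in T\), so that \(\sum_e\tau_e=d\). Since \(\bar a_e=0\) unless \(e\in T\), Cauchy–Schwarz gives
\[
\mathbf E\big[\sqrt{r_e/\mu}\,|\bar a_e|\big]\le\sqrt{\tau_eS}.
\]
By (2), \((1+w_j)/z_j\le\omega_j\sqrt{r_e/\mu}\). Writing \(e\) for the variable with side \(j\), we obtain
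\[
\mathbf E\sum_{j\in B}(1+w_j)\frac{|\hat z_j|}{z_j}\le\sum_j\omega_j\Big(\sqrt{w_j}+\sqrt{w_{e^-}+w_{e^+}}+\sqrt{\tau_eS}\Big)\le\big(1+\sqrt2+\sqrt{2d}\big)\,\Omega\sqrt S .
\]
Lemmas 3.2 and 3.4 complete the proof. ∎

### 5.2 Generic Dual Staircase Canceling

> **Dual Staircase Canceling Algorithm:**
>
> 1. Initialize as in the primal algorithm, but stop its Step 3 at \(\lambda=\lambda_{\min}\).
> 2. Keep \(\varepsilon=1/\lambda_{\min}\) fixed. Decrease \(\delta\) from \(1\) to \(\lambda_{\min}/\lambda_1\), making dual pivots and extending the staircases as needed.
> 3. Test the gap and round as in Steps 4 and 5 of the primal algorithm.

**Theorem 5.2** *Under the assumptions of Theorem 4.3, Dual Staircase Canceling finds an optimal solution or proves infeasibility. It makes an expected \(O(m\sqrt{d\log m}\,L)\) dual pivots, each of which strictly increases the objective of (D) for the enlarged problem. The primal pivots of its initialization obey the same bound, and it ends with \(O(m)\) rounding steps.*

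**Proof:** The initialization was bounded in Theorem 4.3. In Step 2, \(\ln\delta\) ranges over an interval of length \(O(L)\), so Lemma 5.1 bounds the pivots. Monotonicity is Lemma 2.1(c). At the end \(\mu=1/\lambda_1\), so the gap again has mean \(0.1\,\Delta^{-2}\). The arguments for restarting and rounding are unchanged. ∎

## 6 Remarks and Future Directions

In this framework cycles and cuts are treated alike. By Theorem 3.1, the distribution of the state and its basis depends on \(\delta\) and \(\varepsilon\) only through their product. Halving either parameter costs an expected \(O(m\sqrt{n\log m})\) cancellations. One difference remains in the implementation: we have no fast method for the dual ratio test, and so no dual counterpart of Theorem 4.5.

Our primal implementation spends \(\tilde O(n^{1/3})\) time for each pivot allowed by the bound. Reducing this to polylogarithmic time would give an \(\tilde O(m\sqrt n)\) simplex algorithm. We do not know whether the factor \(\sqrt n\) in the pivot bound is needed for networks.

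We have not analyzed finite precision or tested the algorithms. We also leave open the question of Shigeno, Iwata, and McCormick about the strongly polynomial bound for their own algorithms. The main remaining question is whether \(o(mn)\) monotone pivots suffice without splitting the arcs.

## References

Alon, N., Y. Matias, M. Szegedy (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58.

Armstrong, R. D., Z. Jin (1997). A new strongly polynomial dual network simplex algorithm. *Math. Programming* 78.

Bernstein, A., J. van den Brand, M. Probst Gutenberg, D. Nanongkai, T. Saranurak, A. Sidford, H. Sun (2022). Fully-dynamic graph sparsifiers against an adaptive adversary. *ICALP*.

Borgwardt, K. H. (1987). *The Simplex Method: A Probabilistic Analysis*. Springer.

Borgwardt, S., J. A. De Loera, E. Finhold (2018). The diameters of network-flow polytopes satisfy the Hirsch conjecture. *Math. Programming* 171.

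van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford (2023). A deterministic almost-linear time algorithm for minimum-cost flow. arXiv:2309.16629.

van den Brand, J., Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang (2020). Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.

Dadush, D., N. Hähnle (2016). On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.* 56.

Dereziński, M., M. K. Warmuth (2017). Unbiased estimates for linear regression via volume sampling. *NIPS*.

Gass, S., T. Saaty (1955). The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.* 2.

Goldberg, A. V., R. E. Tarjan (1989). Finding minimum-cost circulations by canceling negative cycles. *J. ACM* 36.

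Haeupler, B., Y. Jiang, T. Saranurak (2026). Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556.

Kaibel, V., K. Kukharenko (2024). Rock extensions with linear diameters. *SIAM J. Discrete Math.* 38.

Kelner, J. A., D. A. Spielman (2006). A randomized polynomial-time simplex algorithm for linear programming. *STOC*.

Larsen, K. G., J. Nelson, H. L. Nguyen, M. Thorup (2016). Heavy hitters via cluster-preserving clustering. *FOCS*.

Megiddo, N. (1989). Pathways to the optimal set in linear programming. In *Progress in Mathematical Programming*. Springer.

Orlin, J. B. (1997). A polynomial time primal network simplex algorithm for minimum cost flows. *Math. Programming* 78.

Orlin, J. B., S. A. Plotkin, É. Tardos (1993). Polynomial dual network simplex algorithms. *Math. Programming* 60.

Shigeno, M., S. Iwata, S. T. McCormick (2000). Relaxed most negative cycle and most positive cut canceling algorithms for minimum cost flow. *Math. Oper. Res.* 25.

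Sleator, D. D., R. E. Tarjan (1983). A data structure for dynamic trees. *J. Comput. System Sci.* 26.

Spielman, D. A., S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

Tarjan, R. E. (1997). Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. *Math. Programming* 78.

Wice, A. (2026). Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
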